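\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Gradient Readouts on Reactive Computational Graphs: Cone Moments, Trace Density, and the Size of the Backward-Locality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After one node of a computational graph is mutated, a reactive engine updates the loss by visiting only that node's downstream cone. The gradient can change everywhere, which Khemais calls the backward-locality gap. An experiment, however, often records just one statistic of the gradient, such as its norm. We determine how local such a readout can be. First, if each patch is undone before the next, a separable polynomial readout of degree $p$ costs the $p$-th power of the cone size, and this power is optimal. On deep layered graphs with narrow interfaces, the speedup of a gradient sweep returns from $1$ to its full forward value. Second, if mutations persist, cone size no longer controls the cost. We identify the invariant that does, the \emph{trace density} $\tau_p$. On \emph{every} graph of bounded fan-in with cones of size at most $c$, the optimal cost $T_p$ per mutation satisfies $\tau_p\le T_p\le O(c^p\tau_p)$. The lower bound is unconditional and holds for all exact real-number engines with smooth primitives, branching, randomness and unlimited preprocessing. The upper bound is attained by a deterministic reactive graph. Both ends are sharp up to logarithmic factors. It follows that the gradient norm can be maintained in time $O(c^2)$ on graphs excluding a fixed minor, whereas the worst case over $N$-node graphs with logarithmic cones is $N^{1-1/p}$ up to logarithmic factors. Third, every non-polynomial analytic readout costs $\Omega(N)$ for a single patch on some planar graph with logarithmic cones.
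\end{abstract}

\section{Introduction}

Many interventions on a neural network are scored by their effect on its gradient. Pruning and growth criteria use the gradient norm \cite{grasp,gradmax}. Other natural scores are the derivative along a fixed direction, and the distance or angle between the new gradient and the old one. Each is a single number, although it is defined through a vector as large as the model.

Khemais \cite{khemais} accounts for the cost of interventions on a reactive engine, which caches node values and recomputes only the downstream cone of a mutation. He treats exhaustive sweeps, in which each patch is undone, and sequences of persistent mutations. In both regimes cones determine the cost of the loss. He then shows that, on layered graphs, running backpropagation after each patch drives the sweep speedup to $1$.

That conclusion concerns an engine that writes out the gradient. We ask whether it survives when only the score is wanted. \emph{On which graphs can the gradient norm be updated almost as locally as the loss?}

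A small example shows that the answer is not just a matter of cone size. Let a matrix of parameters be read once by rows and once by columns:
\begin{equation}\label{eq:example}
\ell=\sum_{i=1}^n\alpha_i\sum_{j=1}^n M_{ij}\theta_{ij}+\sum_{j=1}^n\beta_j\sum_{i=1}^n M_{ij}\theta_{ij},
\end{equation}
with every sum computed by a balanced tree. There are $N=\Theta(n^2)$ nodes, and all cones have size $O(\log N)$. But $\partial\ell/\partial\theta_{ij}=M_{ij}(\alpha_i+\beta_j)$, so the squared gradient norm contains the dense bilinear form $2\sum M_{ij}^2\alpha_i\beta_j$. A temporary change to one $\alpha_i$ is easy to handle with precomputed row sums. Persistent changes are much harder. We show that row--column crossings of this kind are, up to a power of the cone size, the \emph{only} obstruction to locality.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Gradient sweep cost.} A sweep with a readout of degree $p$ costs at most a constant times the sum of the $p$-th powers of the cone sizes (Theorem~\ref{thm:sweep}). On layered graphs with narrow interfaces the collapse of the speedup disappears (Corollary~\ref{cor:layered}).
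\item \textbf{Persistent mutation cost on every graph.} Our main result determines the optimal cost on each individual graph, up to a factor $O(c^p)$, by counting the small intersections of parameter cones with a set of sites (Theorem~\ref{thm:main}). For polylogarithmic cones, this gives a necessary and sufficient condition for polylogarithmic updates. It also shows that the norm is as hard as any fixed degree in this respect (Corollary~\ref{cor:dichotomy}).
\item \textbf{Non-polynomial readouts.} Among analytic readouts, only polynomials admit any sublinear guarantee on graphs with small cones (Theorem~\ref{thm:nonpoly}).
\item \textbf{Sharpness.} Explicit graphs attain the bounds and separate temporary from persistent mutation exponentially (Theorem~\ref{thm:sharp}).
\end{enumerate}

\section{Related Work}

\paragraph{Reactive cost accounting.} The two workloads and the layered model come from \cite{khemais}. A sequel \cite{ceiling} proves that per-node forward sweeps of layered graphs have limiting speedup $2$ when no layer dominates. Both papers count the nodes visited by a particular engine. Neither bounds the cost of a gradient statistic over all engines.

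\paragraph{Dynamic algebraic problems.} Reif and Tate \cite{reiftate} studied the evaluation of algebraic functions under input changes. Frandsen, Hansen and Miltersen \cite{fhm} proved unconditional lower bounds by an incompressibility argument, including the optimal $\Omega(n)$ for $n\times n$ matrix--vector products. Lemma~\ref{lem:rank} is a differential form of their argument, and the $\sqrt N$ hardness of \eqref{eq:example} alone is essentially their result. What is new here is that, for gradient readouts, this method is matched by an algorithm on every graph up to a power of the cone size.

\paragraph{Structure and update time.} Sparsity is known to give fast updates for matrix--vector products \cite{kkps} and for fixed aggregate queries \cite{torunczyk}. Berkholz, Keppeler and Schweikardt \cite{bks} prove dichotomies for conjunctive queries under updates. Those classify a fixed query over worst-case databases and rest on conjectures such as OMv \cite{hkns}. Our classification is by individual graph, allows paths of unbounded length, and needs no conjecture in its model. We know of no earlier classification of this kind for derivatives.

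\paragraph{Borrowed tools.} Propagating a Gram matrix of derivatives is the familiar recursion for the neural tangent kernel \cite{ntk}. Storing derivative tensors only on live variables is used in Hessian algorithms \cite{live}. Trace density is a normalized form of shallow-cell complexity \cite{cgks}, and Lemma~\ref{lem:sampling} is the sampling argument of Clarkson and Shor \cite{cs}. Lemma~\ref{lem:order} adapts minimum-degree ordering \cite{mb} so that it respects the direction of the graph.

\section{Preliminaries}

The degree $p\ge1$ is fixed, and implied constants depend only on $p$ unless stated otherwise.

\begin{definition}[Graph and cones]
A computational graph is a DAG $\G=(\V,\E)$ with $N\ge2$ real-valued nodes, in-degree at most $2$, and a unique sink $\ell$, the loss. Its sources form the set $\mathcal P$ of parameters. Every other node applies a smooth operator to its parents. An operator has $O(1)$ real coefficients, and its value and partial derivatives cost $O(1)$ to evaluate. The \emph{cone} $C(v)$ consists of $v$ and all nodes reachable from $v$. We write $c=\max_v|C(v)|\ge2$.
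\end{definition}

Data are treated as coefficients of operators. Any other constant bound on the in-degree changes only the implied constants.

\begin{definition}[Mutations and readouts]
A \emph{mutation} at $s$ replaces its value if $s\in\mathcal P$, and its operator otherwise. A \emph{patch} is a mutation that is undone before the next one; a \emph{persistent} mutation stays in place. With $g_v=\partial\ell/\partial v$, a \emph{readout} is a sum $\sum_{\theta\in\mathcal P}\varphi_\theta(g_\theta)$. It has \emph{degree $p$} if each $\varphi_\theta$ is a polynomial of degree at most $p$. We write $R_p=\sum_{\theta\in\mathcal P}g_\theta^p$.
\end{definition}

Activation patching installs a constant operator. A directional derivative has degree $1$. The squared norm $R_2$ and the squared distance to a fixed vector have degree $2$.

For the upper bounds we treat each power separately, so it suffices to handle $R=\sum_{x\in\V}a_xg_x^p$ for given weights $a_x$. Weights outside $\mathcal P$ are zero except in Remark~\ref{rem:grafts}. Let $\lambda_{uv}$ be the local partial derivative on the edge $u\to v$. Let $J_{x,v}$ be the sum, over all paths from $x$ to $v$, of the product of the $\lambda$'s, with $J_{v,v}=1$. Then $g_x=J_{x,\ell}$. Define
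\begin{equation}\label{eq:gamma}
\Gamma(v_1,\dots,v_p)=\sum_{x\in\V}a_x\prod_{i=1}^pJ_{x,v_i},
\qquad\text{so that}\qquad R=\Gamma(\ell,\dots,\ell).
\end{equation}
A mutation at $s$ changes $\lambda_{uv}$ only if $v\in C(s)$. Hence it changes $\Gamma(v_1,\dots,v_p)$ only if some $v_i$ lies in $C(s)$.

Our upper bounds count all arithmetic operations and table accesses. Our lower bounds count only memory reads, in the following more generous model.

\begin{definition}[Engine]\label{def:engine}
An \emph{engine} is a program, tailored arbitrarily to the wiring of $\G$ and to the readout, with a memory of real cells. A request has a discrete description and finitely many real arguments, and is served in finitely many steps. A step may read or write a cell, apply any $C^1$ function with open domain to numbers in hand, test a sign, or toss a coin. The next instruction, including its address, may depend on all discrete descriptions, signs and coins seen so far. Real numbers pass from one request to another only through memory. Initialization receives all parameter values and coefficients and is free.

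Let $T_p(\G)$ be the infimum of the $t$ for which some engine reports $R_p$ after each mutation and reads at most $tm+b$ cells on every sequence of $m$ persistent mutations, from every initial state. Here $b$ may depend on the engine.
\end{definition}

This includes algebraic computation trees and real RAMs with $\exp$, $\log$ and indirect addressing. It also includes the floor function, which can be found by free sign tests.

\begin{lemma}[Incompressibility, after \cite{fhm}]\label{lem:rank}
Let $X$ and $Z$ be nonempty open subsets of Euclidean spaces, with $Z$ connected, and let $F:X\times Z\to\R$ be real-analytic. Suppose that for every $x\in X$ the functions $z\mapsto\partial F(x,z)/\partial x_i$ span a space of dimension at least $r$. Consider an initialization with real arguments $x$, followed by $m$ rounds of requests with fixed discrete descriptions. Round $j$ has real arguments $z^{(j)}\in Z$ and must report $F(x,z^{(j)})$. Then, for any engine and almost every $(x,z^{(1)},\dots,z^{(m)})$, each correctly answered round reads at least $r$ cells, whatever the coin tosses.
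\end{lemma}

\begin{proof}
Fix $j$, put $z=z^{(j)}$, and let $y$ collect the arguments of earlier rounds. There are countably many finite transcripts of signs and coins up to the end of round $j$. Fix one for which that round reads $k<r$ distinct cells. It determines a straight-line program. In this program, the contents of those $k$ cells at the start of the round form a $C^1$ map $\mu(x,y)\in\R^k$. The answer is $\Phi(\mu(x,y),z)$ for a $C^1$ function $\Phi$. Both maps have open domains. It suffices to show that the set $E$ on which this expression is defined and equals $F(x,z)$ is null.

The differential of a $C^1$ function vanishes almost everywhere on its zero set. So, at almost every point of $E$, the vector $\nabla_xF(x,z)$ lies in the row space of $D_x\mu(x,y)$. If $E$ has positive measure, Fubini's theorem gives one pair $(x,y)$ for which this holds on a set of $z$ of positive measure. For each $\eta$ orthogonal to that row space, the analytic function $z\mapsto\langle\eta,\nabla_xF(x,z)\rangle$ then vanishes on all of $Z$. These $\eta$ form a subspace of codimension at most $k$. The partial derivatives therefore span at most $k<r$ dimensions, a contradiction.
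\end{proof}

\section{Aggregate Cost of a Gradient Sweep}

Outside the cone of a patch, all local derivatives keep their baseline values. The patch affects that region only through the adjoints that cross the boundary of the cone, and $\Gamma$ records the region's response to them.

\begin{lemma}[Boundary identity]\label{lem:boundary}
Let $D\subseteq\V$ contain the patched node and be closed under taking children. Let $\partial D$ be the set of nodes outside $D$ with a child in $D$. Mark patched quantities by primes, and for $b\in\partial D$ put $y_b=\sum_{b\to u,\,u\in D}\lambda'_{bu}g'_u$. Then
\[
R'=\sum_{x\in D}a_x(g'_x)^p+\sum_{b_1,\dots,b_p\in\partial D}\Gamma(b_1,\dots,b_p)\,y_{b_1}\cdots y_{b_p},
\]
where $\Gamma$ is evaluated at the baseline.
\end{lemma}

\begin{proof}
A path from $x\notin D$ to $\ell$ enters $D$ exactly once, and its edges before the entering edge are unaffected by the patch. Hence $g'_x=\sum_{b\in\partial D}J_{x,b}\,y_b$. Raise this to the power $p$, multiply by $a_x$, and sum over $x\notin D$. Since $J_{x,b}=0$ for $x\in D$ and $b\in\partial D$, the coefficients are those of \eqref{eq:gamma}.
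\end{proof}

\begin{theorem}[Sweep cost]\label{thm:sweep}
After $O(\sum_{v}|C(v)|^p)$ preprocessing, any readout of degree $p$ can be computed under any patch at $s$ in time $O(|C(s)|^p)$. A sweep over all nodes therefore costs $O(\sum_v|C(v)|^p)$ in total.
\end{theorem}

\begin{proof}
For each $x$, one forward-mode pass over $C(x)$ gives all $J_{x,v}$. Add the $|C(x)|^p$ resulting terms of \eqref{eq:gamma} to a table whose absent entries are zero. For a patch at $s$, take $D=C(s)$. A forward and a backward pass inside $D$, in scratch memory, give all $g'_u$ for $u\in D$ and all $y_b$ in time $O(|D|)$. Since $|\partial D|\le2|D|$, Lemma~\ref{lem:boundary} gives $R'$ in time $O(|D|^p)$. The baseline is never overwritten.
\end{proof}

For layered graphs we can also recover the leading constant. Partition $\V$ into layers $\V_1,\dots,\V_L$ of sizes $w_j\ge1$, with $S$ sites in each. Suppose every edge stays within a layer or goes from an interface $I_j\subseteq\V_j$ to $\V_{j+1}$, where $|I_j|\le d$. Charge one unit per node for its forward step, backward step and readout term together, so that full recomputation at every site costs $SLN$. The forward speedup defined in \cite{khemais} is $\rho(L)=LN/\sum_i\sum_{j>i}w_j$.

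\begin{corollary}[The forward speedup is recovered]\label{cor:layered}
A sweep with a readout of degree $p$ can be performed at cost
\[
S\sum_{i=1}^L\sum_{j\ge i}w_j+O\big(d^p(N+SL)\big).
\]
If $d^p=o(L)$ and $\rho(L)$ has a finite limit, its speedup over full recomputation has the same limit.
\end{corollary}

\begin{proof}
Let $\Gamma_j$ be the restriction of $\Gamma$ to $I_j^p$, and let $A_j$ be the Jacobian of layer $j$ from $I_{j-1}$ to $I_j$, with $I_0=\emptyset$. The chain rule gives
\[
\Gamma_j=A_j^{\otimes p}\,\Gamma_{j-1}+\sum_{x\in\V_j}a_x\big((J_{x,v})_{v\in I_j}\big)^{\otimes p}.
\]
The derivatives come from $|I_j|$ backward passes within the layer. Applying $A_j$ one index at a time costs $O(|I_j|d^p)$, and the sum costs $O(w_jd^p)$. As $|I_j|\le w_j$, all the $\Gamma_j$ together cost $O(d^pN)$. For a site in layer $i$, apply Lemma~\ref{lem:boundary} with $D=\bigcup_{j\ge i}\V_j$, so that $\partial D\subseteq I_{i-1}$. This gives the stated cost. Divided by $SLN$, it equals $1/\rho(L)+O(d^p/L)$, because $N\ge L$.
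\end{proof}

Thus the limits $(q+2)/(q+1)$ and $q+2$ of \cite[Theorem~2]{khemais} also hold for gradient-norm sweeps when $d^2=o(L)$.

\begin{remark}[Which gradients change]
Theorem~4 of \cite{khemais} asserts that a mutation at $s$ affects $g_v$ only when $v$ is $s$ or an ancestor of $s$. This fails for nonlinear operators: if $\ell=sv$, then $g_v=s$. We do not use that assertion. Lemma~\ref{lem:boundary} allows every entry of the gradient to change.
\end{remark}

\section{Persistent Mutation Cost: Trace Density}

A persistent mutation makes the table of Theorem~\ref{thm:sweep} stale, and repairing it is expensive. For $p=2$, the $N$ entries $\Gamma(\ell,v)$ may all change, even on a tree. The following invariant decides whether a better table exists.

\begin{definition}[Trace density]
The \emph{trace} of a parameter $\theta$ on $U\subseteq\V$ is $C(\theta)\cap U$. Let $t_p(U)$ be the number of distinct nonempty traces on $U$ of size at most $p$. The \emph{trace density} of $\G$ is
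\[
\tau_p=\max_{\emptyset\ne U\subseteq\V\setminus\mathcal P}\frac{t_p(U)}{|U|}.
\]
\end{definition}

In \eqref{eq:example}, the $2n$ row and column sums carry $n^2$ traces of size two, so $\tau_2\ge n/2$. Taking $U=\{\ell\}$ shows that $1=\tau_1\le\tau_2\le\cdots$. A parameter lies in no other parameter's cone, so
\begin{equation}\label{eq:allU}
t_p(U)\le t_p(U\setminus\mathcal P)+|U\cap\mathcal P|\le\tau_p|U|\qquad\text{for every }U\subseteq\V.
\end{equation}

Call a set $A\subseteq\V$ \emph{linked} if $1\le|A|\le p$ and $A\subseteq C(\theta)$ for some parameter $\theta$. Every cone is contained in a parameter's cone, so $\Gamma$ vanishes on tuples whose entries do not form a linked set. The next three lemmas select a part of $\Gamma$ that suffices to compute $R$ and mentions each node only a few times.

\begin{lemma}[Few linked sets]\label{lem:sampling}
Every $W\subseteq\V$ has at most $e\,c^{p-1}\tau_p|W|$ linked subsets.
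\end{lemma}

\begin{proof}
Form $U$ by keeping each node of $W$ independently with probability $1/c$. Let $A\subseteq W$ be linked, with $A\subseteq C(\theta)$. Then $C(\theta)\cap U=A$ with probability at least $c^{-p}(1-1/c)^{c-1}\ge c^{-p}/e$. If $W$ has $M$ linked subsets, \eqref{eq:allU} gives $Mc^{-p}/e\le\mathbb E\,t_p(U)\le\tau_p|W|/c$.
\end{proof}

\begin{lemma}[A sparse topological order]\label{lem:order}
Put $\kappa=e\,p\,c^{p-1}\tau_p$. There is a topological order, computable in polynomial time, in which each node is the earliest element of at most $\kappa$ linked sets.
\end{lemma}

\begin{proof}
Let $W$ be the set of nodes not yet placed, and let $\deg(v)$ count the linked subsets of $W$ that contain $v$. By Lemma~\ref{lem:sampling}, the minimum degree is at most $\kappa$.

We claim that $\deg(u)\le\deg(v)$ for every edge $u\to v$ inside $W$. Map a linked set $A\ni u$ to itself if $v\in A$, and to $(A\setminus\{u\})\cup\{v\}$ otherwise. The image is linked, because a cone containing $u$ contains $v$. Images of the first kind contain $u$ and those of the second do not, so the map is injective. This proves the claim.

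Start at a node of minimum degree and move to parents in $W$ for as long as possible. By the claim, we reach a node of minimum degree with no parent in $W$. Place it next and repeat. There are at most $Nc^p$ linked sets, so the procedure takes polynomial time.
\end{proof}

Identify the nodes with $1,\dots,N$ in this order, so that $\ell=N$. Define the \emph{fronts}
\[
\mathcal F_t=\{u\le t: u\text{ has a child greater than }t\}\quad(t<N),\qquad \mathcal F_N=\{N\}.
\]
A $p$-tuple is \emph{live} if its entries form a linked set and lie in a common front. In particular, $(\ell,\dots,\ell)$ is live.

\begin{lemma}[Live tuples]\label{lem:live}
\textup{(i)} The value of $\Gamma$ at a live tuple can be computed in $O(1)$ operations from weights, local derivatives, and values of $\Gamma$ at live tuples with a smaller largest entry.
\textup{(ii)} Each node occurs in at most $(3p)^p\kappa$ live tuples.
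\end{lemma}

\begin{proof}
(i) Let $\mathbf v$ be a live tuple in $\mathcal F_t$. Let $v\le t$ be its largest entry and $I$ the set of positions where $v$ occurs. For $x\ne v$ we have $J_{x,v}=\sum_{u\to v}J_{x,u}\lambda_{uv}$. Also $J_{v,u}=0$ for all $u<v$. Substituting in \eqref{eq:gamma} gives
\begin{equation}\label{eq:rec}
\Gamma(\mathbf v)=a_v\,\mathbf 1[\,|I|=p\,]+\sum_{\mathbf u}\Gamma(\mathbf u)\prod_{i\in I}\lambda_{u_iv}.
\end{equation}
Here $\mathbf u$ ranges over the at most $2^p$ tuples obtained by replacing each occurrence of $v$ by a parent of $v$. The sum is empty if $v$ is a source. Parents of $v$ belong to $\mathcal F_{v-1}$. So do the other entries of $\mathbf v$, since they are smaller than $v$ and have a child greater than $t$. Hence each $\mathbf u$ is live or has $\Gamma(\mathbf u)=0$.

(ii) Take a live tuple in $\mathcal F_t$ that contains $x$, so $x\le t$. Replace every entry smaller than $x$ by one of its children greater than $t$. (If $t=N$ there is no such entry.) The resulting entries form a linked set $A$ whose earliest element is $x$. By Lemma~\ref{lem:order}, there are at most $\kappa$ such sets. Each original entry is an element of $A$ or a parent of one, which leaves at most $3p$ choices for each position.
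\end{proof}

\begin{algorithm}
\caption{\textsc{Mutate}$(s)$: update a readout after a persistent mutation at $s$}
\label{alg:mutate}
\begin{algorithmic}[1]
\State recompute the values and incoming local derivatives of the nodes in $C(s)$
\State mark every live tuple that has an entry in $C(s)$
\State recompute $\Gamma$ on the marked tuples by memoized recursion on \eqref{eq:rec}
\State \Return $\Gamma(\ell,\dots,\ell)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Persistent cost on every graph]\label{thm:main}
For every computational graph,
\[
\tau_p\;\le\;T_p(\G)\;\le\;O(c^p\,\tau_p).
\]
More precisely, after polynomial preprocessing, a deterministic engine maintains any readout of degree $p$ in worst-case time $O(c^{p-1}\tau_p\,|C(s)|)$ for a mutation at $s$. The lower bound holds even for randomized engines that need to answer only at the ends of suitably chosen batches.
\end{theorem}

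\begin{proof}
\emph{Upper bound.} Store $\Gamma$ on the live tuples, with pointers for \eqref{eq:rec} and, at each node, the list of live tuples containing it. Run Algorithm~\ref{alg:mutate}. Unmarked tuples keep their correct values, by the observation after \eqref{eq:gamma}. By Lemma~\ref{lem:live}, there are $O(\kappa|C(s)|)$ marked tuples, the recursion is acyclic, and each tuple costs $O(1)$. Lower powers in the readout obey the same bound because $\tau_p$ is nondecreasing in $p$.

\emph{A hard instance on the given wiring.} Let $U$ attain $\tau_p$. Give each parameter $\theta$ a value $x_\theta>0$. Let each non-source node $v$ compute
\[
v=z_v\Big(\sum_{u\to v,\;u\in\mathcal P}\tfrac12u^2+\sum_{u\to v,\;u\notin\mathcal P}u\Big),
\]
where initially every $z_v=1$. A round consists of $|U|$ mutations that set the coefficients $z=(z_u)_{u\in U}$. At the end of a round,
\[
g_\theta=x_\theta P_\theta(z),\qquad P_\theta(z)=\sum_{\text{paths }\pi:\,\theta\rightsquigarrow\ell}\ \prod_{u\in\pi\cap U}z_u.
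\]
The answer is $F(x,z)=\sum_\theta x_\theta^pP_\theta(z)^p$, and $\partial F/\partial x_\theta$ is a nonzero multiple of $P_\theta^p$.

\emph{Independence.} Put $A_\theta=C(\theta)\cap U$. Every monomial of $P_\theta^p$ uses only variables indexed by $A_\theta$. If $1\le|A_\theta|\le p$, some monomial uses all of them. Indeed, each $u\in A_\theta$ lies on a path from $\theta$ to $\ell$, so some $p$ paths, possibly repeated, cover $A_\theta$. Their product survives because all coefficients are nonnegative.

Choose one parameter for each trace counted by $t_p(U)$, and suppose their polynomials $P_\theta^p$ satisfy a nontrivial linear relation. Among the parameters with nonzero coefficient, take one whose trace is maximal under inclusion. The monomial using its whole trace occurs in no other term of the relation, a contradiction.

By Lemma~\ref{lem:rank}, for any number of rounds and almost all arguments, each round reads at least $t_p(U)=\tau_p|U|$ cells. Letting the number of rounds grow gives $T_p\ge\tau_p$.
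\end{proof}

The next proposition makes the invariant easier to use. Let $\delta$ be the largest ratio of edges to vertices in a simple minor of the undirected graph underlying $\G$.

\begin{proposition}[Bounds on trace density]\label{prop:structure}
For $p\ge2$,
\[
\textup{(i)}\ \ \tau_p\le N^{1-1/p},\qquad
\textup{(ii)}\ \ \tau_p\le(1+2^p\tau_2)^{p-1},\qquad
\textup{(iii)}\ \ \tau_2\le1+\delta.
\]
\end{proposition}

\begin{proof}
(i) We have $t_p(U)\le\min(N,|U|^p)\le N^{1-1/p}|U|$.

(ii) Let $H$ be the graph on $U$ that joins two nodes when they lie in a common trace of size at most $p$. Given $W\subseteq U$, keep each node of $W$ with probability $1/2$. Each edge of $H[W]$ is a trace on the retained set with probability at least $2^{-p}$. So $H[W]$ has at most $2^{p-1}\tau_2|W|$ edges, and hence a vertex of degree at most $2^p\tau_2$. We can therefore order $U$ so that each vertex has at most $2^p\tau_2$ later neighbours. A nonempty trace of size at most $p$ consists of its first vertex and at most $p-1$ of those neighbours. This gives the bound.

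(iii) Write $A(x)=C(x)\cap U$ for every node $x$. This set can only shrink along an edge. At most $|U|$ traces have the form $A(u)$ with $u\in U$, and they include all singleton traces. Any other trace counted by $t_2(U)$ is a pair $A(\theta)=\{u,u'\}$ with $A(u)=\{u\}$ and $A(u')=\{u'\}$.

When $A(u)=\{u\}$, the set $B_u=\{x:A(x)=\{u\}\}$ is connected, because a path from any of its nodes to $u$ stays inside it. For each pair as above, take paths from $\theta$ to $u$ and to $u'$. Their initial segments on which $A=\{u,u'\}$ form a connected set adjacent to both $B_u$ and $B_{u'}$. These connecting sets and the sets $B_u$ are pairwise disjoint, since $A$ takes different values on them. The pairs are therefore the edges of a simple minor with at most $|U|$ vertices, and there are at most $\delta|U|$ of them.
\end{proof}

\begin{corollary}[When the gradient norm is local]\label{cor:dichotomy}
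For a family of graphs with $c$ polylogarithmic in $N$, the following are equivalent:
\begin{enumerate}
\item $\tau_2$ is polylogarithmic;
\item some engine maintains the squared gradient norm at polylogarithmic amortized cost;
\item for each fixed $p$, every readout of degree $p$ can be maintained deterministically in polylogarithmic worst-case time.
\end{enumerate}
For arbitrary $c$, the squared gradient norm can be maintained in time $O(c\,|C(s)|)$ on graphs excluding a fixed minor, with a constant depending on that minor.
\end{corollary}

\begin{proof}
The lower bound of Theorem~\ref{thm:main} gives $2\Rightarrow1$. Its upper bound and Proposition~\ref{prop:structure}(ii) give $1\Rightarrow3$, and $3\Rightarrow2$ is immediate. Graphs excluding a fixed minor have bounded average degree \cite{mader}, so $\delta$ is bounded and Proposition~\ref{prop:structure}(iii) applies.
\end{proof}

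\begin{remark}[Batches and grafts]\label{rem:grafts}
The live tuples with the rules \eqref{eq:rec} form an ordinary reactive graph. A batch of mutations is handled by replacing $C(s)$ with the union of the cones. A graft of a single-input, single-output block on an edge $u\to v$, as in \cite{khemais}, can be absorbed into the operator of $v$. Its private parameters add $a_vg_v^p$ to $R_p$, where $a_v=\sum_\theta(\partial v/\partial\theta)^p$ is summed over those parameters. This weight changes only when $v\in C(s)$. The upper bound therefore holds with the $c$ and $\tau_p$ of the original graph, plus one forward and backward pass through the blocks on edges into $C(s)$.
\end{remark}

\section{Non-Polynomial Readouts: Where Locality Ends}

Both algorithms summarize a large upstream region by finitely many moments. For other analytic readouts no small summary of any kind exists.

\begin{theorem}[Only polynomials are local]\label{thm:nonpoly}
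Let $\varphi:\R\to\R$ be real-analytic and not a polynomial on some open interval. For each $n\ge2$ there is a planar graph with $N=\Theta(n)$ and $c=O(\log n)$ on which every engine needs $n$ reads, in the worst case, to report $\sum_\theta\varphi(g_\theta)$ after a single patch.
\end{theorem}

\begin{proof}
Take parameters $\theta_1,\dots,\theta_n,z$, all initially zero, and let
\[
\ell=\sum_ix_i\theta_i+z\sum_ii\,\theta_i,
\]
where the $x_i$ are operator coefficients. Compute the two sums by balanced trees of the same shape. Drawing them as mirror images shows that the graph is planar. After a patch of $z$, the readout is $F(x,z)=\varphi(0)+\sum_i\varphi(x_i+iz)$.

No derivative of $\varphi$ vanishes identically on the interval. So it contains a point $\xi$ at which $\varphi',\dots,\varphi^{(n)}$ are all nonzero. The Wronskian at $z=0$ of the functions $\partial F/\partial x_i=\varphi'(x_i+iz)$ is
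\[
\det\big(i^k\varphi^{(k+1)}(x_i)\big)_{1\le i\le n,\;0\le k<n}.
\]
At $x=(\xi,\dots,\xi)$ it is a nonzero multiple of a Vandermonde determinant. It stays nonzero nearby, and Lemma~\ref{lem:rank} applies with $r=n$.
\end{proof}

For example, on these graphs the $2$-norm and the $4$-norm of the gradient can be maintained in polylogarithmic time under persistent mutation. The $2.5$-norm needs linear time for one patch.

\section{Extremal Graphs}

One construction, with two variations, shows that the preceding bounds have the right exponents.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $p\ge2$.
\begin{enumerate}
\item There are arbitrarily large graphs with $c=O(\log N)$ and $T_p=\Omega(N^{1-1/p})$, even if only parameter values are mutated.
\item For $k\ge2$ and $k^p\le K\le2^k$, there is a graph with $N=\Theta(K)$ and $c=\Theta(k)$ on which a sweep costs $\Omega(Nc^p)$ if the patch values are revealed one at a time.
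\item For all $n,k$ with $nk\ge2$, there is a graph with $\tau_p=\Theta(n^{p-1})$, $c=O(k\log N)$ and $T_p\ge k^pn^{p-1}$. Hence $T_p=\Omega(c^p\tau_p/\log^pN)$ on this graph.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Write $[n]=\{1,\dots,n\}$ and $B=pk+1$. Take parameters $z_1,\dots,z_n$, and parameters $\theta_{\mathbf i,\mathbf h}$ held at zero for $\mathbf i\in[n]^p$ and $\mathbf h\in[k]^p$. With operator coefficients $x_{\mathbf i,\mathbf h}>0$, set
\[
r_{jmt}=\sum_{i_j=m,\;h_j=t}x_{\mathbf i,\mathbf h}\,\theta_{\mathbf i,\mathbf h},
\qquad
\ell=\sum_{m\in[n]}\ \sum_{j\in[p],\,t\in[k]}r_{jmt}\,z_m^{\,tB^{j-1}}.
\]
Each sum has its own balanced tree, and the powers of each $z_m$ take $O(k)$ multiplications. Thus $N=\Theta((nk)^p)$ and $c=O(k+\log n)$. The derivatives with respect to the $z_m$ vanish, so
\[
R_p=\sum_{\mathbf i,\mathbf h}x_{\mathbf i,\mathbf h}^p\,Q_{\mathbf i,\mathbf h}(z),
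\qquad
Q_{\mathbf i,\mathbf h}=\Big(\sum_{j=1}^pz_{i_j}^{\,h_jB^{j-1}}\Big)^p.
\]
The monomials of $Q_{\mathbf i,\mathbf h}$ are $\prod_jz_{i_j}^{\nu_jh_jB^{j-1}}$ with $\nu_j\ge0$ and $\sum_j\nu_j=p$. Write their exponents in base $B$. There are no carries, since $\nu_jh_j<B$. Each of the $p$ digit positions is nonzero in some exponent exactly when every $\nu_j=1$, and then the digits determine $\mathbf i$ and $\mathbf h$. So each $Q_{\mathbf i,\mathbf h}$ has a monomial found in no other, and these polynomials are linearly independent. By Lemma~\ref{lem:rank}, each round that sets $z_1,\dots,z_n$ needs $(nk)^p$ reads. Hence $T_p\ge k^pn^{p-1}$.

\emph{Part 1.} Take $k=1$.

\emph{Part 2.} Take $n=1$, and replace $z_1$ by a balanced sum of $K$ new parameters held at zero. Then $N=\Theta(K)$ and $c=\Theta(k)$. A patch of any new parameter sets $z_1$, so it is a complete round. Each of these $K$ patches needs $k^p$ reads.

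\emph{Part 3.} Keep the function but enlarge the wiring. Compute $r_{jmt}$ as a sum over all $\theta_{\mathbf i,\mathbf h}$ with $i_j=m$, using coefficient zero when $h_j\ne t$. Call the parameters with a given $\mathbf i$ a \emph{cell}. Sum first within each cell, always using the same balanced tree shape on $[k]^p$, and then across cells. The lower bound is unchanged, and now $c=O(k\log N)$.

The $pn$ nodes $r_{jm1}$ carry $n^p$ traces of size $p$, so $\tau_p\ge n^{p-1}/p$. For the reverse bound, call the non-leaf nodes of the within-cell trees \emph{inner}. Their sets of upstream parameters are pairwise nested or disjoint. Every other non-source node is reached by all of a given cell or by none of it. So a trace on $U$ that contains an inner node is determined by an inner node in it with the smallest upstream set. There are at most $|U|$ such traces. The remaining traces number at most one per cell and one per $z_m$. Therefore $t_p(U)\le|U|+\min(2n^p,|U|^p)$, which gives $\tau_p=O(n^{p-1})$.
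\end{proof}

By Theorem~\ref{thm:main} and Proposition~\ref{prop:structure}(i), part~1 is the worst case for logarithmic cones up to a factor $O(\log^pN)$. On those graphs $T_p$ is within the same factor of $\tau_p$, while any patch costs only $O(\log^pN)$. Part~2 matches Theorem~\ref{thm:sweep}. Part~3 shows that $c^p$ in Theorem~\ref{thm:main} cannot be replaced by a smaller power of $c$.

\begin{remark}[Bounded precision]\label{rem:omv}
For $p=2$ the obstruction also appears with small integers. In \eqref{eq:example}, take $\theta=0$ and Boolean $M,\alpha,\beta$. Then $R_2(\alpha,\beta)-R_2(\alpha,0)-R_2(0,\beta)=2\alpha^{\top}M\beta$, so $O(n)$ mutations answer one vector--matrix--vector query. A word-RAM engine with polynomial preprocessing and update time $O(N^{1/2-\varepsilon})$ would answer $n$ such online queries in time $O(n^{3-2\varepsilon})$. This would refute the OMv conjecture \cite{hkns}.
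\end{remark}

\section{Limitations}

The unconditional lower bounds concern exact real answers in the model of Definition~\ref{def:engine}. They are not cell-probe bounds for finite words, where we have only Remark~\ref{rem:omv}. Approximation can be much cheaper. The sketch of \cite{ams} estimates $R_2$ to relative error $\varepsilon$, with constant probability, from $O(\varepsilon^{-2})$ readouts of degree one, provided the mutations do not depend on its random signs.

Theorem~\ref{thm:main} takes the worst case over the operators on a given wiring, and it is most informative when cones are small. In a deep sequential network $c$ is comparable to $N$, and Corollary~\ref{cor:layered} is the relevant result. Its hypothesis $d^p=o(L)$ does not describe present transformers, and we report no timings. The sweep lower bound requires patch values to arrive online. Piecewise polynomial readouts, such as the $1$-norm, and non-separable readouts are not classified.

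\section{Conclusion}

A local mutation can change every entry of the gradient and still leave its norm cheap to compute. For patches, a readout of degree $p$ costs the $p$-th power of the cone size. For persistent mutations, the cost on each graph is its trace density, up to a factor $O(c^p)$ whose exponent is optimal. Among graphs with logarithmic cones, that cost ranges from polylogarithmic, when a fixed minor is excluded, to $N^{1-1/p}$, when parameters are read along $p$ crossing axes. For non-polynomial analytic readouts the gap can be as large as the whole graph.

\begin{thebibliography}{99}

\bibitem{khemais} A.~Khemais. Cost accounting for reactive computational graphs: exhaustive sweeps, sequential mutation, and the backward-locality gap. arXiv:2607.18323, 2026.

\bibitem{ceiling} A.~Khemais. A universal sweep-ratio ceiling for activation patching: cache-replay restoration and circuit discovery in persistent computational graphs. arXiv:2612.31863, 2026.

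\bibitem{grasp} C.~Wang, G.~Zhang, R.~Grosse. Picking winning tickets before training by preserving gradient flow. ICLR, 2020.

\bibitem{gradmax} U.~Evci et al. GradMax: growing neural networks using gradient information. ICLR, 2022.

\bibitem{reiftate} J.~H. Reif, S.~R. Tate. On dynamic algorithms for algebraic problems. \emph{Journal of Algorithms} 22, 1997.

\bibitem{fhm} G.~S. Frandsen, J.~P. Hansen, P.~B. Miltersen. Lower bounds for dynamic algebraic problems. \emph{Information and Computation} 171, 2001.

\bibitem{kkps} T.~Kopelowitz, R.~Krauthgamer, E.~Porat, S.~Solomon. Orienting fully dynamic graphs with worst-case time bounds. ICALP, 2014.

\bibitem{torunczyk} S.~Toru\'nczyk. Aggregate queries on sparse databases. PODS, 2020.

\bibitem{bks} C.~Berkholz, J.~Keppeler, N.~Schweikardt. Answering conjunctive queries under updates. PODS, 2017.

\bibitem{hkns} M.~Henzinger, S.~Krinninger, D.~Nanongkai, T.~Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. STOC, 2015.

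\bibitem{ntk} A.~Jacot, F.~Gabriel, C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

\bibitem{live} M.~Wang, A.~Gebremedhin, A.~Pothen. Capitalizing on live variables: new algorithms for efficient Hessian computation via automatic differentiation. \emph{Mathematical Programming Computation} 8, 2016.

\bibitem{cgks} T.~M. Chan, E.~Grant, J.~K\"onemann, M.~Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. SODA, 2012.

\bibitem{cs} K.~L. Clarkson, P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry} 4, 1989.

\bibitem{mb} D.~W. Matula, L.~L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. \emph{Journal of the ACM} 30, 1983.

\bibitem{mader} W.~Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. \emph{Mathematische Annalen} 174, 1967.

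\bibitem{ams} N.~Alon, Y.~Matias, M.~Szegedy. The space complexity of approximating the frequency moments. \emph{Journal of Computer and System Sciences} 58, 1999.

\end{thebibliography}

\end{document}
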